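# Batch Least-Squares Adaptive Control Beyond Slow Parameter Variation: A Carleman-Sum Condition for Linearly Parameterized Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies state-feedback adaptive control of nonlinear systems that depend linearly on $l$ unknown time-varying parameters, when a nominal feedback is available for every admissible parameter trajectory. No excitation, matching or triangular structure is required. For trajectories with $|\theta|\le1$ and $|\theta^{(k)}|\le\omega_k^k$, where $\omega_1\le\omega_2\le\dots$, we replace the slow-variation requirement that $1/\omega_1$ be large by the requirement that the Carleman sum $\sum_k1/\omega_k$ be large. Suppose that the nominal design is uniformly Lipschitz and uniformly exponentially stabilizing on bounded sets, and that $N$ terms of the sum reach a threshold determined by this design and by a bound on the initial state. Then a finite-memory, regulation-triggered least-squares controller gives an exponential input-to-state estimate, with gain $e^{CN}$, for small disturbances and measurement errors. The estimate is global when the nominal bounds are global. If the sum diverges and the data are exact, an idealized scheme changes its estimate at most $l$ times, from any initial state, and then follows a nominal trajectory exactly. This covers real-analytic parameters of arbitrary speed. A planar plant that is stabilized by gain scheduling shows that the condition and the gain are sharp, up to the values of the constants, for every sequence $(\omega_k)$.

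## 1. Introduction

Parameters that change with time are a principal motivation for adaptive control, but the general theory requires them to change slowly. For linear plants this goes back to [15,18,24], and a recent treatment is given in [23]. The same restriction appears in current work on discrete-time plants without special structure. The state bounds of [25] for linear plants depend on the total variation of the parameters. The error bounds of [14] for nonlinear plants grow with the path length of the parameters.

Fast variation has been handled in two ways. The first uses structure in the plant, such as minimum phase, matching or triangularity, to dominate or cancel the variation [3,13,17,19]. The second uses structure in the variation: the parameters are expanded in known functions of time, or in local polynomials, and the coefficients are estimated [24,27]. Limits of identification and feedback under uncertainty are studied in [4,26].

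For constant parameters no structure is needed beyond linear parameterization. Karafyllis, Kontorinaki and Krstic [10], building on [11], combined a regulation trigger with a Batch Least-Squares Identifier (BaLSI). Each change of their estimate lowers the dimension of the null space of a Gram matrix. Hence at most $l$ changes occur, where $l$ is the number of parameters, and afterwards the plant behaves as a nominal closed loop. Their theorems assume exact data.

Here we consider the system

$$\dot x=f(t,x,u)+g(t,x,u)\theta(t)+d(t),\qquad y=x+v(t),\tag{1.1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the function $\theta:\mathbb R_+\to\mathbb R^l$ is unknown, $d$ is a disturbance and $v$ is a measurement error.

The counting argument of [10] does not extend to (1.1) by approximation. A polynomial model of degree $D$ has $l(D+1)$ unknown coefficients, and every update may cost an overshoot. Faster parameters need a higher degree, so the resulting bound on the overshoots eventually exceeds the decay supplied by the nominal feedback.

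We show that the number of updates is governed by $l$ alone, over a time span determined by all the derivatives of $\theta$. If $|\theta|\le1$ and $|\theta^{(k)}|\le\omega_k^k$, with $\omega_k$ non-decreasing, this span is proportional to

$$\frac1{\omega_1}+\frac1{\omega_2}+\frac1{\omega_3}+\cdots.\tag{1.2}$$

This is Carleman's series from the theory of quasi-analytic functions. Slow-variation theory uses only its first term. We prove the following facts.

(i) If (1.2) diverges, the data are exact and the nominal closed loops are forward complete, then at most $l$ updates occur. There is no finite escape, whatever the growth of $f$ and $g$, and the state eventually coincides with a nominal trajectory (Theorem 4.1).

(ii) Divergence is not needed for semiglobal stabilization. Under uniform Lipschitz and exponential bounds on the nominal design, it suffices that $N$ terms of (1.2) reach a threshold $T^*$ that does not depend on $(\omega_k)$. A finite-memory controller then has gain at most $e^{CN}$ from small $d,v$ to $x$. The result is global if the nominal bounds are global (Theorem 4.2).

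(iii) There is one planar plant, stabilized by gain scheduling, with the following property for every $(\omega_k)$. If (1.2) is at most $1/32$, no deterministic causal controller guarantees a bounded state. If the first $N$ terms add up to at most $1/32$, every such controller has gain at least $2^N/800$ (Theorem 5.1).

Thus the series (1.2) replaces the speed of variation in the general theory, and the number of terms needed determines the sensitivity to errors. We know of no earlier result of type (i) or (ii) for rapidly varying parameters and plants without special structure.

The reason for (i) is simplest for analytic parameters. The errors of successive rejected estimates turn out to be linearly independent over the field of meromorphic functions. Since they have $l$ components, there are at most $l$ of them. Lemma 6.1 is a quantitative form of this fact that survives errors in the data and finite smoothness. It propagates smallness through the exterior products of the estimation errors.

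Several ingredients are borrowed. The triggered architecture and the counting of updates come from [10,11], and a related mistake-counting approach is developed in [6]. Finite banks of models are standard in supervisory control [5]. The triangular pattern in Lemma 6.1 is the one that defines the eluder dimension [22]. Propagation of smallness by Taylor's formula and the Remez inequality is used in [2], where it is credited to Nadirashvili; see also [20]. The lower bound uses the classical iterated averages from the Denjoy–Carleman theorem [7, Section 1.3].

Section 2 gives the assumptions and Section 3 describes the controllers. The stability results are stated in Section 4, and the plant that shows their sharpness is presented in Section 5. All proofs are in Section 6, and Section 7 discusses what remains open.

**Notation.**

* $|\cdot|$ is the Euclidean norm or the induced matrix norm, a prime denotes transposition, and $\|\cdot\|$ is the supremum norm.
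* $\operatorname{meas}(E)$ is the Lebesgue measure of $E\subseteq\mathbb R$. The class $KL$ has its usual meaning.
* The signals $d,v$ are measurable, locally bounded and defined everywhere. We write $\nu(t):=|d(t)|+|v(t)|$.

## 2. Problem Formulation and Assumptions

The trajectory $\theta$ belongs to a known non-empty set $\mathcal P$ of continuous functions $\mathbb R_+\to\mathbb R^l$. For each $\vartheta\in\mathcal P$ we are given a nominal feedback $u=U_\vartheta(t,x)$, with closed loop

$$\dot z=f(t,z,U_\vartheta(t,z))+g(t,z,U_\vartheta(t,z))\vartheta(t).\tag{2.1}$$

The feedback may be a gain schedule that uses only $\vartheta(t)$. It may also use derivatives or future values of $\vartheta$. The adaptive controller remains causal, because it evaluates $U_\vartheta$ only for trajectories $\vartheta$ that it has selected itself.

**(H1)** *The mappings $f$, $g$ and each $U_\vartheta$ are measurable in $t$. On bounded sets they are bounded, and Lipschitz in the remaining variables. For each $\vartheta\in\mathcal P$, system (2.1) is forward complete.*

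A *frequency sequence* is a sequence $0<\omega_1\le\omega_2\le\dots\le+\infty$ with $\omega_1<+\infty$. On a given interval, $\mathcal C(\omega)$ is the set of functions $\xi$ with values in $\mathbb R^l$ such that $|\xi|\le1$ and, whenever $\omega_k<+\infty$, the derivative $\xi^{(k-1)}$ exists and is Lipschitz with constant $\omega_k^k$. This set is convex and symmetric. The bound $|\xi|\le1$ is a normalization that can be absorbed in $g$. We put

$$S_N:=\sum_{k=1}^N\frac1{\omega_k},\qquad N(T):=\min\{N\ge1:S_N\ge T\},\tag{2.2}$$

with $1/\infty=0$ and $\min\emptyset=+\infty$.

The first main result uses the following assumption.

**(H2)** *For every compact interval and every finite subset of $\mathcal P$, there are $A>0$ and a frequency sequence with $S_\infty=+\infty$ such that $\vartheta/A\in\mathcal C(\omega)$ on that interval for all $\vartheta$ in the subset.*

By Cauchy's estimates, (H2) holds for every set of real-analytic functions, with $\omega_k$ proportional to $k$. No bound on their size or speed is needed.

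The second main result uses the next assumption instead of (H2).

**(H3)** *We have $f(t,0,0)=0$, $g(t,0,0)=0$ and $U_\vartheta(t,0)=0$. There are $\sigma>0$ and non-decreasing functions $\Lambda,\Gamma:\mathbb R_+\to[1,+\infty)$ with the following properties for all $\vartheta\in\mathcal P$. For all $t,r\ge0$, the mappings $f(t,\cdot)$, $g(t,\cdot)$, $U_\vartheta(t,\cdot)$ are $\Lambda(r)$-Lipschitz on the ball of radius $r$ about the origin. The solutions of (2.1) satisfy*

$$|z(t)|\le\Gamma(|z(t_0)|)\,e^{-\sigma(t-t_0)}|z(t_0)|,\qquad t\ge t_0\ge0.\tag{2.3}$$

Assumption (H3) concerns only the problem with known parameters. It does not require the frozen-time plants to be stabilizable. For example, it holds with constant $\Lambda,\Gamma$ for linear plants with uniformly bounded coefficients whose controllability Gramians, over windows of a fixed length, have a common positive definite lower bound (see [8]). These constants do not depend on the speed of the coefficients.

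## 3. Event-Triggered Identifiers for Parameter Trajectories

An estimate is an entire trajectory $\vartheta\in\mathcal P$, and it is replaced only at events. For data collected on $[s,\tau]$, define the residual and the least-squares cost by

$$\mathcal R(t;\vartheta):=y(t)-y(s)-\int_s^t\big(f(r,y(r),u(r))+g(r,y(r),u(r))\vartheta(r)\big)dr,$$

$$H(\vartheta;s,\tau):=\int_s^\tau|\mathcal R(t;\vartheta)|^2dt.\tag{3.1}$$

**Scheme A (exact data, $d=0$, $v=0$).** Fix $T>0$ and non-empty sets $\mathcal P_1\subseteq\mathcal P_2\subseteq\dots$ with union $\mathcal P$. Let $\tau_0=0$ and $\vartheta_0\in\mathcal P_1$. Given $\tau_i$ and $\vartheta_i$, proceed as follows.

1. Let $z_i$ solve (2.1) with $\vartheta=\vartheta_i$ and $z_i(\tau_i)=x(\tau_i)$. Select a continuous function $b_i:[\tau_i,+\infty)\to(0,+\infty)$.
2. Apply $u=U_{\vartheta_i}(t,x)$ until the first time $t=\tau_{i+1}$ at which either $|x(t)-z_i(t)|=b_i(t)$, or $t-\tau_i$ is a multiple of $T$ and $x\not\equiv z_i$ on $[\tau_i,t]$. If there is no such time, set $\tau_{i+1}=+\infty$.
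3. Take as $\vartheta_{i+1}$ a zero of $H(\cdot\,;0,\tau_{i+1})$ in the first set $\mathcal P_j$ that contains one.

Step 3 is feasible because the true trajectory has zero cost.

**Scheme B (finite memory, inexact data).** Here $\mathcal P\subseteq\mathcal C(\omega)$. The design parameters are a sampling period $\Delta$ for the trigger, a window length $L$ that is a multiple of $\Delta$, a tolerance $\delta>0$, and levels $M_0,\dots,M_l$. Time is divided into epochs, the first of which starts at $0$. An epoch that starts at time $s$ runs as follows.

1. Take a finite set $\mathcal F_s\subseteq\mathcal P$ such that every member of $\mathcal P$ is uniformly within $\delta$ of a member of $\mathcal F_s$ on $[s,s+L]$. Set $\tau_0=s$ and take any $\vartheta_0\in\mathcal F_s$.
2. From time $\tau_j$, apply $u=U_{\vartheta_j}(t,y)$. The next event $\tau_{j+1}$, if there is one, is the first multiple $t$ of $\Delta$ in $(\tau_j,s+L]$ with
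$$|y(t)|>6M_j\,e^{-\sigma(t-s)}|y(s)|.\tag{3.2}$$
3. At an event $\tau_{j+1}$ with $j<l$, take as $\vartheta_{j+1}$ a minimizer of $H(\cdot\,;s,\tau_{j+1})$ over $\mathcal F_s$.
4. The epoch ends at $s+L$ or at $\tau_{l+1}$, whichever comes first. The data are discarded and the next epoch starts.

**Remark 3.1:** By the Arzelà–Ascoli theorem the sets $\mathcal F_s$ exist, with cardinality bounded independently of $s$. Each cost (3.1) is generated by $n+1$ integrators. Events are at least $\Delta$ apart. Neither scheme injects a probing signal, and Scheme B uses no bound on $d$ or $v$.

## 4. Statements of Stability Results

The first result extends the finite-update property of [10] to infinite-dimensional sets of parameter trajectories.

**Theorem 4.1:** *Assume (H1), (H2), $d=0$ and $v=0$, and apply Scheme A.*

**(a)** *For every $\theta\in\mathcal P$ and $x(0)\in\mathbb R^n$, the closed-loop solution exists for all $t\ge0$, and at most $l$ updates occur. If $\vartheta_i$ is the final estimate, then $x(t)=z_i(t)$ for all $t\ge\tau_i$, and*

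$$g(t,x(t),u(t))\big(\theta(t)-\vartheta_i(t)\big)=0\quad\text{for almost all }t\ge0.\tag{4.1}$$

**(b)** *Suppose also that $f$, $g$ and all $U_\vartheta$ vanish at the origin. Fix $\sigma>0$ and take $b_i(t)=e^{-\sigma(t-\tau_i)}|x(\tau_i)|$, or $b_i\equiv1$ if $x(\tau_i)=0$. Let $j$ be such that the systems (2.1) with $\vartheta\in\mathcal P_j$ satisfy $|z(t)|\le\beta(|z(t_0)|,t-t_0)$ for all $t\ge t_0\ge0$, with a common $\beta\in KL$. Then there is $\beta^*\in KL$ such that*

$$|x(t)|\le\beta^*(|x(0)|,t)\quad\text{for all }\theta\in\mathcal P_j,\ x(0)\in\mathbb R^n,\ t\ge0.$$

*If these systems satisfy (2.3), then $|x(t)|\le\Gamma^*(|x(0)|)e^{-\sigma t}|x(0)|$ for a non-decreasing function $\Gamma^*$.*

**Remarks on Theorem 4.1:** **(a)** Part (a) needs no equilibrium. It applies to tracking, and unknown analytic disturbances may be included among the components of $\theta$. Any asymptotic property shared by all nominal state trajectories is inherited by $x$. **(b)** The regressor $g(t,x(t),u(t))$ is merely measurable. It may lose rank or vanish on long intervals, and $\theta$ need not be identified. **(c)** For constant parameters and bounded sets $\mathcal P_j$ one recovers regulation estimates of the type proved in [10], with a different trigger.

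The second result allows the series (1.2) to converge, and even to have finitely many non-zero terms.

**Theorem 4.2:** *Assume (H1), (H3), and let $R>0$ and $\bar\sigma\in(0,\sigma)$. There are positive constants $T^*,c,C$, depending only on $l,R,\sigma,\bar\sigma,\Lambda,\Gamma$, with the following property. Suppose that $\mathcal P\subseteq\mathcal C(\omega)$ and that, for some integer $N\ge1$,*

$$\frac1{\omega_1}+\dots+\frac1{\omega_N}\ge T^*.\tag{4.2}$$

*Apply Scheme B with the parameters (6.7)–(6.9). Then for all $\theta\in\mathcal P$, $|x(0)|\le R$ and $\|\nu\|\le Re^{-CN}$, the solution exists for all $t\ge0$ and satisfies*

$$|x(t)|\le c\,e^{-\bar\sigma t}|x(0)|+e^{CN}\sup_{0\le s\le t}e^{-\bar\sigma(t-s)}\nu(s).\tag{4.3}$$

*If $\Lambda$ and $\Gamma$ are constant, then the constants and the controller do not depend on $R$, and (4.3) holds for all $x(0)$, $d$ and $v$.*

**Remarks on Theorem 4.2:** **(a)** The case $N=1$ is a slow-variation theorem. It includes constant parameters in a compact set. **(b)** Bounded trajectories of bandwidth $\Omega$ have $\omega_k=\Omega$, by Bernstein's inequality. They satisfy (4.2) for every $\Omega$, with $N=\lceil T^*\Omega\rceil$. **(c)** For given nominal bounds, the overshoot constant $c$ and the rate $\bar\sigma$ do not deteriorate as the parameters become faster. Speed affects only the sensitivity to errors and the size of the model bank.

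When (1.2) diverges, global regulation is obtained without the exact fitting used in Scheme A.

**Corollary 4.3:** *Assume (H1), (H3) and $\mathcal P\subseteq\mathcal C(\omega)$ with $S_\infty=+\infty$. Fix $\bar\sigma\in(0,\sigma)$, and run Scheme B with the parameters for $R=1+\lceil|y(0)|\rceil$ and $N=N(T^*)$. For every $R_0>0$ there are $c,\gamma,\nu_0>0$ such that (4.3), with $\gamma$ in place of $e^{CN}$, holds for all $\theta\in\mathcal P$, $|x(0)|\le R_0$ and $\|\nu\|\le\nu_0$. In particular, every solution converges exponentially when $\nu=0$.*

## 5. A Plant That Attains the Limits

Let $\alpha=1/200$. Let $p$ be the $1$-periodic function which on $[0,1]$ is the triangular pulse with support $[0,\alpha]$, height $400$ and integral $1$. Put $p_j(t)=p(t-j\alpha)$ for $j=0,1,2$. Consider the plant with one unknown parameter

$$\begin{aligned}\dot x_1&=\tfrac\pi2p_2(t)x_2+d_1,\\ \dot x_2&=p_0(t)u+4p_1(t)\theta(t)x_1-\tfrac\pi2p_2(t)x_1+d_2,\qquad y=x.\end{aligned}\tag{5.1}$$

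In each period the input acts first and the parameter acts next. A quarter turn then moves the result into $x_1$.

Let $\mathcal P(\omega)$ consist of the members of $\mathcal C(\omega)$ with Lipschitz constant at most $8$. The nominal feedback is the gain schedule

$$U_\vartheta(t,x)=-5\big(x_2+4\vartheta(t)x_1\big).\tag{5.2}$$

By a *causal controller* we mean any deterministic rule that determines $u(t)$ from $t$ and the restriction of $y$ to $[0,t]$, and for which the closed loop has exactly one solution, with integrable input, on every interval $[0,t]$. Let $\gamma^*(\omega)\in[0,+\infty]$ be the infimum of the numbers $\gamma$ for which some causal controller guarantees

$$|x(t)|\le B(x(0),\theta)+\gamma\sup_{0\le s\le t}|d(s)|\tag{5.3}$$

for all $\theta\in\mathcal P(\omega)$, $x(0)$, $d$ and $t$, with some finite $B(x(0),\theta)$.

**Theorem 5.1:** *The plant (5.1) with the feedback (5.2) satisfies (H1) and (H3) on $\mathcal P(\omega)$, with constants $\Lambda,\Gamma,\sigma$ independent of $\omega$. Moreover, there are absolute constants $T^*,C$ such that the following hold for every frequency sequence.*

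**(a)** *If $S_\infty\le1/32$, then for every causal controller there is $\theta\in\mathcal P(\omega)$ for which the solution with $d=0$ and $x(0)=(1,0)'$ satisfies $|x(j)|\ge2^j$ for all integers $j\ge0$.*

**(b)** *With the value $+\infty$ allowed,*

$$\frac1{1600}\,2^{N(1/32)}\le\gamma^*(\omega)\le e^{C\,N(T^*)}.\tag{5.4}$$

The table lists some consequences. The symbol $\asymp$ denotes equality up to constant factors as $\Omega\to+\infty$, and $\zeta$ is the Riemann zeta function.

| Parameter class | $\omega_k$ | Optimal gain for (5.1) |
|---|---|---|
| Band-limited | $\Omega$ | $\ln\gamma^*\asymp\Omega$ |
| Analytic | $k\Omega$ | $\ln\ln\gamma^*\asymp\Omega$ |
| Gevrey of order $a>1$ | $k^a\Omega$ | finite if $\Omega<\zeta(a)/T^*$, infinite if $\Omega\ge32\zeta(a)$ |
| $r$ bounded derivatives | $\Omega$ for $k\le r$, then $+\infty$ | finite if $\Omega\le r/T^*$, infinite if $\Omega\ge32r$ |

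The gain of the schedule (5.2) is bounded independently of $\omega$. The limits in the table are therefore caused entirely by not measuring $\theta(t)$.

By rescaling time, part (a) gives a counterexample for every sequence with $S_\infty<+\infty$. Hence the divergence in (H2) cannot be dropped for any such sequence.

## 6. Proofs of Results

We use two classical inequalities.

*Remez inequality* [21] (see also [2]). If $P$ is a polynomial of degree at most $D$, $J$ is a compact interval and $E\subseteq J$ has positive measure, then

$$\sup_J|P|\le\big(4\operatorname{meas}(J)/\operatorname{meas}(E)\big)^D\sup_E|P|.$$

Taking inner products with unit vectors extends this to polynomials with values in a Euclidean space.

*Bernstein's inequality* [1, Chapter 11]. An entire function $\psi$ of exponential type at most $\Omega$ that is bounded on $\mathbb R$ satisfies $\|\psi^{(k)}\|\le\Omega^k\|\psi\|$ on $\mathbb R$.

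Both stability theorems rest on the following lemma. Its constant $K$ does not depend on the frequency sequence.

**Lemma 6.1:** *For every integer $l\ge1$ and every $\varepsilon\in(0,1)$ there is $K=K(l,\varepsilon)\ge1$ with the following property. Let $I$ be a compact interval of length $L>0$, and suppose that $S_N\ge KL$. Let $\xi_0,\dots,\xi_l:I\to\mathbb R^l$ belong to $\mathcal C(\omega)$. Let $I_0,\dots,I_l\subseteq I$ be intervals, and let $a_j:I_j\to\mathbb R^l$ be measurable with $|a_j|\le1$. Then the following conditions cannot both hold:*

$$\int_{I_j}a_j'\xi_j\,dt\ge\varepsilon L\quad\text{for }j=0,\dots,l,\tag{6.1}$$

$$\Big|\int_Ja_j'\xi_i\,dt\Big|\le e^{-KN}L\quad\text{for }0\le j<i\le l\text{ and all intervals }J\subseteq I_j.\tag{6.2}$$

**Proof of Lemma 6.1:** Put

$$\rho=\varepsilon/3,\qquad q=\big(2^{-l-3}\rho\,(\rho/8)^l\big)^2,\qquad B=2q^{-8^l},\qquad \eta_i=q^{2^i}\quad(i\ge-1).$$

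Choose $K\ge3lB$ so large that

$$l\,(N+2/\varepsilon)\,e^{-KN/2}\le\tfrac\rho2\,q^{8^lN}\quad\text{for all integers }N\ge1.\tag{6.3}$$

Suppose that (6.1) and (6.2) hold. By rescaling time we may assume that $I=[0,1]$ and $S_N\ge K$. We may also assume that $\omega_N<+\infty$, since lowering $N$ to the last finite index preserves $S_N$ and (6.2). From $N/\omega_1\ge S_N\ge1$ we get $\omega_1\le N$. Write $\mu=(N+2/\varepsilon)e^{-KN/2}$. By (6.3), $\mu\le\rho$.

The first claim converts the integral conditions into pointwise ones.

**Claim 1:** *There are sets $E_j\subseteq I$ with $\operatorname{meas}(E_j)\ge\rho$, and vectors $\bar a_j(t)$ of norm at most $1$, such that on $E_j$ we have $\bar a_j'\xi_j\ge\rho$ and $|\bar a_j'\xi_i|\le\mu$ for all $i>j$.*

**Proof of Claim 1:** By (6.1), $I_j$ has length at least $\varepsilon$. Divide it into $\lceil e^{KN/2}\rceil$ equal intervals $J$. Their length lies between $\frac\varepsilon2e^{-KN/2}$ and $e^{-KN/2}$. On each $J$, let $\bar a_j$ be the mean of $a_j$ over $J$.

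Every $\xi_i$ is $N$-Lipschitz. So for $t\in J$, the number $\bar a_j(t)'\xi_i(t)$ differs from the mean of $a_j'\xi_i$ over $J$ by at most $Ne^{-KN/2}$. For $i>j$, (6.2) now gives $|\bar a_j'\xi_i|\le\mu$ on $I_j$.

For $i=j$, (6.1) gives $\int_{I_j}\bar a_j'\xi_j\,dt\ge\varepsilon-\mu\ge2\rho$. The integrand is at most $1$, so the set $E_j$ on which it is at least $\rho$ has measure at least $\rho$. ◁

Call $\lambda\in(0,1]$ *admissible at level $i\ge0$* if, on every subinterval of $I$ of length $\lambda$, each $\xi_j$ is uniformly within $\eta_i$ of a polynomial of degree less than $2^i$.

**Claim 2:** *There are integers $0\le i_0\le i_1$ with $2^{i_1}\le8^lN$, and lengths $\lambda_i$ admissible at level $i$, such that $\sum_{i=i_0}^{i_1}\lambda_i\ge3l$.*

**Proof of Claim 2:** For $k=2^i\le N$ put $h_i=k/\omega_k$. Since $\omega$ is non-decreasing, $\sum_ih_i\ge S_N\ge K$. On an interval of length $\lambda$, the Taylor polynomial of degree $k-1$ at the midpoint has error at most

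$$(\omega_k\lambda/2)^k/k!\le(2\lambda/h_i)^k.\tag{6.4}$$

If all $h_i\le B$, take $\lambda_i=h_i/B$. These lengths are admissible because $2/B\le q$, and their sum is at least $K/B\ge3l$.

Otherwise $h_{i_0}>B$ for some $i_0$. Then (6.4) with $\lambda=1$ gives polynomials of degree less than $2^{i_0}$ with error at most $(2/B)^{2^{i_0}}=\eta_{i_0+3l}$. Hence $\lambda_i=1$ is admissible at every level from $i_0$ to $i_1=i_0+3l$. ◁

By (6.3) and Claim 2, we have $l\mu\le\frac\rho2\eta_{i_1}$.

In the exterior algebra of $\mathbb R^l$, with its Euclidean norm, define

$$w_j(t)=\xi_j(t)\wedge\dots\wedge\xi_l(t)\quad(0\le j\le l),\qquad w_{l+1}\equiv1.$$

Then $w_0\equiv0$, because it is a product of $l+1$ vectors of $\mathbb R^l$.

Contraction with a vector of norm at most $1$ does not increase the norm. The contraction of $w_j$ with $\bar a_j$ equals $(\bar a_j'\xi_j)w_{j+1}$ plus $l-j$ other terms. Each of these is $\pm\bar a_j'\xi_i$, for some $i>j$, multiplied by an exterior product of vectors of norm at most $1$. Claim 1 and Hadamard's inequality therefore give

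$$\rho\,|w_{j+1}(t)|\le|w_j(t)|+l\mu\quad\text{for }t\in E_j,\ 0\le j\le l.\tag{6.5}$$

Put $Z(j,i)=\{t\in I:|w_j(t)|\le\eta_i\}$.

**Claim 3:** *Let $1\le j\le l$ and $i_0\le i\le i_1$, and suppose that $\operatorname{meas}Z(j,i)\ge\rho$. Then at least one of the following holds:*

**(A)** *$j<l$ and $\operatorname{meas}Z(j+1,i-1)\ge\rho$;*

**(B)** *$\operatorname{meas}Z(j,i-1)\ge\operatorname{meas}Z(j,i)+\lambda_i/2$.*

**Proof of Claim 3:** For an interval $J\subseteq I$ of length $\lambda_i$, call $\operatorname{meas}(J\cap Z(j,i))/\lambda_i$ its density. Let $P$ be the exterior product of the polynomials that approximate $\xi_j,\dots,\xi_l$ on $J$. Its degree is at most $l2^i$, and on $J$ we have

$$|w_j-P|\le(1+\eta_i)^l-1\le2^l\eta_i.$$

In particular, $|P|\le2^{l+1}\eta_i$ on $J\cap Z(j,i)$. If $J$ has density at least $\rho/2$, the Remez inequality gives

$$\sup_J|w_j|\le2^{l+2}(8/\rho)^{l2^i}\eta_i=2^{l+2}\big(2^{-l-3}\rho\big)^{2^i}\eta_{i-1}\le\tfrac\rho2\eta_{i-1}.\tag{6.6}$$

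Suppose first that every $J$ has density at least $\rho/2$. Then $|w_j|\le\frac\rho2\eta_{i-1}$ on all of $I$. By (6.5), $E_j\subseteq Z(j+1,i-1)$. Since $|w_{l+1}|=1>\eta_{i-1}$, this forces $j<l$. Thus (A) holds.

Suppose next that some $J$ has density less than $\rho/2$. The interval $I$ is covered by at most $2/\lambda_i$ subintervals of length $\lambda_i$, so another one has density at least $\rho/2$. The density depends continuously on the position of the interval. Hence some $J$ has density exactly $\rho/2$. By (6.6), $Z(j,i-1)$ contains $Z(j,i)\cup J$. This gives (B), because $\operatorname{meas}(J\setminus Z(j,i))\ge\lambda_i/2$. ◁

By (6.5) with $j=0$, we have $E_0\subseteq Z(1,i_1)$. Start with $j=1$ and apply Claim 3 successively for $i=i_1,i_1-1,\dots,i_0$. Increase $j$ by one when (A) holds, and keep it otherwise. The hypothesis of Claim 3 is preserved at every step.

There are at most $l-1$ steps of type (A), and each has $\lambda_i\le1$. For each of the $l$ values of $j$, the lengths $\lambda_i$ of the steps of type (B) add up to at most $2$, because $\operatorname{meas}(I)=1$. Thus $\sum\lambda_i\le3l-1$, which contradicts Claim 2. ◁

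**Proof of Theorem 4.1:** (a) While $\vartheta_i$ is in use, $|x-z_i|\le b_i$, and $z_i$ exists for all future times by (H1). Hence $x$ cannot escape during this period. Moreover $\tau_{i+1}>\tau_i$, because $b_i(\tau_i)>0$.

Put $G(t)=g(t,x(t),u(t))$. With exact data, $\mathcal R(t;\vartheta)=\int_0^tG(\theta-\vartheta)\,dr$. Step 3 of Scheme A therefore gives $G(\theta-\vartheta_i)=0$ almost everywhere on $[0,\tau_i]$.

Suppose that $\tau_{l+1}<+\infty$. Let $L=\tau_{l+1}$, $I=[0,L]$ and $I_j=[\tau_j,\tau_{j+1}]$. By (H2), there are $A>0$ and $\omega$ with $S_\infty=+\infty$ such that

$$\xi_j:=(\theta-\vartheta_j)/(2A)\in\mathcal C(\omega)\ \text{ on }I,\qquad j=0,\dots,l.$$

The function $G\xi_j$ does not vanish almost everywhere on $I_j$. Otherwise $x$ would solve (2.1) with $\vartheta=\vartheta_j$ there. Uniqueness would give $x=z_j$ on $I_j$, and no event would occur at $\tau_{j+1}$.

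Let $\bar G>0$ bound $|G|$ on $I$, and put $a_j=G'G\xi_j/\bar G^2$. Then $|a_j|\le1$, and (6.1) holds for some $\varepsilon\in(0,1)$. The integrals in (6.2) are zero, since $I_j\subseteq[0,\tau_i]$ for $i>j$. Choosing $N$ with $S_N\ge K(l,\varepsilon)L$ contradicts Lemma 6.1.

Thus $\tau_{i+1}=+\infty$ for some $i\le l$. The periodic test in Step 2 never fires after $\tau_i$, so $x=z_i$ on $[\tau_i,+\infty)$. Subtracting (2.1) from (1.1) gives (4.1) on this interval. It has already been shown on $[0,\tau_i]$.

(b) If $\theta\in\mathcal P_j$, Step 3 keeps all estimates in $\mathcal P_j$. Put $\tilde\beta(r,t)=\beta(r,t)+re^{-\sigma t}$. Then

$$|x(t)|\le\tilde\beta(|x(\tau_i)|,t-\tau_i)\quad\text{for }\tau_i\le t\le\tau_{i+1}.$$

This also holds if $x(\tau_i)=0$, because the state then remains at zero.

Let $\Psi$ be the $l$-fold composition of the map $r\mapsto\tilde\beta(r,0)\ge r$. The events divide $[0,t]$ into at most $l+1$ pieces, one of which has length at least $t/(l+1)$. Hence

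$$|x(t)|\le\Psi\Big(\tilde\beta\big(\Psi(|x(0)|),\,t/(l+1)\big)\Big),$$

which is a $KL$ estimate. Under (2.3), multiplying the estimates on the pieces gives the exponential bound with $\Gamma^*(r)=(1+\Gamma(\Psi(r)))^{l+1}$. ◁

**Proof of Theorem 4.2:** We first fix the design parameters. Define

$$c_0=1,\qquad M_j=\Gamma(c_jR)\,c_j,\qquad c_{j+1}=26M_j\quad(0\le j\le l),\qquad c=c_{l+1}.\tag{6.7}$$

By (H3) there is $\kappa\ge1$, depending only on $\Lambda$ and $(c+1)R$, with the following property. For all $t\ge0$, $\vartheta\in\mathcal P$ and $p\in\mathbb R^l$ with $|p|\le1$, the mappings

$$(x,y)\mapsto g(t,x,U_\vartheta(t,y)),\qquad (x,y)\mapsto f(t,x,U_\vartheta(t,y))+g(t,x,U_\vartheta(t,y))p$$

are $\kappa$-Lipschitz for the norm $\max(|x|,|y|)$ on the ball of radius $(c+1)R$. Both vanish at the origin. Put

$$\Delta=\min\Big(\frac1{6\kappa},\frac1{4\sigma}\Big),\qquad L=\text{the least multiple of }\Delta\text{ with }L\ge1\text{ and }ce^{-\sigma L}\le e^{-\bar\sigma L},\tag{6.8}$$

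$$\varepsilon=\frac{e^{-(\sigma+\kappa)L}}{8\kappa cL},\qquad K=K(l,\varepsilon),\qquad \delta=\varepsilon e^{-2KN}.\tag{6.9}$$

Finally, set $T^*=KL$ and $C=2K+\ln(c^2/\varepsilon)$. Then $c^2/\delta\le e^{CN}$. Among these quantities only $\delta$ depends on $N$.

Consider an epoch that starts at $s$. Write

$$\bar\nu=\sup_{[s,s+L]}\nu,\qquad r=\max(|x(s)|,\bar\nu/\delta),\qquad b(t)=re^{-\sigma(t-s)},$$

and suppose that $r\le R$. Since $\delta\le\frac12e^{-\sigma L}$, we have $\bar\nu\le b(t)/2$ on $[s,s+L]$. If $r=0$, the state stays at zero and no event occurs. We may therefore assume $r>0$ in the next two claims.

**Claim 4:** *The solution exists throughout the epoch and satisfies $|x(t)|\le c\,b(t)$. Moreover, $|x(\tau_j)|\le c_jb(\tau_j)$ for every $\tau_j$ that occurs.*

**Proof of Claim 4:** The second assertion holds for $j=0$. Suppose that it holds for some $j\le l$. Let $t_*$ be the left endpoint of a sampling interval on which $\vartheta_j$ is used. Either $t_*=\tau_j$, or (3.2) fails at $t_*$. Since $|y(s)|\le2r$, in both cases

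$$|x(t_*)|\le X:=13M_jb(t_*).$$

As long as $|x|\le\frac32X$, the pair $(x,y)$ lies in the ball of radius $(c+1)R$, and $|\dot x|\le\kappa(|x|+\bar\nu)\le\frac52\kappa X$. Because $\frac52\kappa\Delta<\frac12$, the bound $|x|\le\frac32X$ persists on $[t_*,t_*+\Delta]$. As $e^{\sigma\Delta}\le\frac43$, we obtain $|x(t)|\le26M_jb(t)=c_{j+1}b(t)$ there. Both assertions follow by induction. ◁

The next claim shows that an epoch can end early only when the state is small compared with the errors.

**Claim 5:** *If $|x(s)|\ge\bar\nu/\delta$, then at most $l$ events occur, and the epoch has length $L$.*

**Proof of Claim 5:** Here $r=|x(s)|$ and $|y(s)|\ge r/2$. Suppose that the events $\tau_1,\dots,\tau_{l+1}$ all occur. Put

$$G(t)=g(t,x(t),u(t)),\qquad \bar G=2\kappa cr,\qquad \xi_j=(\theta-\vartheta_j)/2\in\mathcal C(\omega).$$

By Claim 4, $|G|\le\bar G$ during the epoch. We verify (6.1) and (6.2) with $I=[s,s+L]$.

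*Each rejected estimate has a large error.* Let $z_j$ solve (2.1) with $\vartheta=\vartheta_j$ and $z_j(\tau_j)=x(\tau_j)$. By (2.3) and Claim 4, $|z_j|\le M_jb$. At $\tau_{j+1}$, the trigger (3.2) gives $|x|>3M_jb-b/2\ge2M_jb$. Hence

$$|x(\tau_{j+1})-z_j(\tau_{j+1})|\ge re^{-\sigma L}.$$

Almost everywhere on $[\tau_j,\tau_{j+1}]$ we have $|\dot x-\dot z_j-2G\xi_j|\le\kappa(|x-z_j|+\delta r)$. Gronwall's inequality yields

$$re^{-\sigma L}\le e^{\kappa L}\Big(2\max_{\tau_j\le t\le\tau_{j+1}}\Big|\int_{\tau_j}^tG\xi_j\Big|+\kappa L\delta r\Big).$$

By (6.9), $\kappa L\delta\le\frac12e^{-(\sigma+\kappa)L}$. So there are an interval $I_j\subseteq[\tau_j,\tau_{j+1}]$ and a unit vector $e_j\in\mathbb R^n$ with

$$\int_{I_j}e_j'G\xi_j\,dt\ge\tfrac14re^{-(\sigma+\kappa)L}=\varepsilon L\bar G.$$

Thus (6.1) holds with $a_j=G'e_j/\bar G$.

*Each new estimate fits the earlier data.* For every $\vartheta\in\mathcal P$, (1.1) and the choice of $\kappa$ give

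$$\Big|\mathcal R(t;\vartheta)-\int_s^tG(\theta-\vartheta)\Big|\le(2+\kappa L)\bar\nu\le\bar GL\delta.\tag{6.10}$$

Some member of $\mathcal F_s$ is within $\delta$ of $\theta$ on $I$. By (6.10), its residual is bounded by $2\bar GL\delta$. For $1\le i\le l$, the residual of the minimizer $\vartheta_i$ therefore has $L^2(s,\tau_i)$ norm at most $2\bar GL^{3/2}\delta$.

Put $Y_i(t)=\int_s^tG\xi_i$. Applying (6.10) again shows that $Y_i$ has $L^2(s,\tau_i)$ norm at most $\frac32\bar GL^{3/2}\delta$. Since $Y_i(s)=0$ and $|\dot Y_i|\le\bar G$,

$$|Y_i(t)|^3\le3\bar G\int_s^{\tau_i}|Y_i|^2\le8\bar G^3L^3\delta^2\quad\text{for }s\le t\le\tau_i.$$

For $j<i$, every interval $J\subseteq I_j$ lies in $[s,\tau_i]$. Consequently

$$\Big|\int_Ja_j'\xi_i\,dt\Big|\le4L\delta^{2/3}\le e^{-KN}L,$$

where we used $\varepsilon\le1/8$. This is (6.2). Since $S_N\ge T^*=KL$, we have contradicted Lemma 6.1. ◁

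We now join the epochs. Fix $t\ge0$. By causality we may set $d$ and $v$ to zero after time $t$. Put $W=\sup_{0\le s\le t}e^{\bar\sigma s}\nu(s)$. For an epoch that starts at $s$ we then have $\bar\nu\le e^{-\bar\sigma s}W$. The assumption $\|\nu\|\le Re^{-CN}$ also gives $c\bar\nu/\delta\le R$.

Suppose that $|x(s)|\le R$, so that $r\le R$, and let $s^+$ be the end of the epoch. There are two cases.

* If $|x(s)|\ge\bar\nu/\delta$, then Claims 4 and 5 and (6.8) give $|x(s^+)|\le e^{-\bar\sigma(s^+-s)}|x(s)|$.
* Otherwise Claim 4 gives $|x(s^+)|\le e^{-\bar\sigma(s^+-s)}c\bar\nu/\delta$.

By induction, every epoch starts with

$$|x(s)|\le R,\qquad e^{\bar\sigma s}|x(s)|\le\max(|x(0)|,cW/\delta).$$

Each epoch lasts at least $\Delta$, so one of them contains $t$. Claim 4 for that epoch gives

$$e^{\bar\sigma t}|x(t)|\le\max\big(c|x(0)|,\,c^2W/\delta\big),$$

which implies (4.3).

If $\Lambda$ and $\Gamma$ are constant, then $\kappa$ and all the parameters (6.7)–(6.9) can be chosen independently of $R$. The same controller then works for every $R$. Taking $R$ large enough for the given $x(0)$ and the errors on $[0,t]$ proves the last assertion. ◁

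**Proof of Corollary 4.3:** Let $|x(0)|\le R_0$ and $\|\nu\|\le1$. The selected $R$ is an integer with $|x(0)|\le R\le R_0+3$. For each such integer, $N(T^*)$ is finite because $S_\infty=+\infty$, and Theorem 4.2 applies. Take the largest of the finitely many overshoot constants and gains. Take $\nu_0\le1$ no larger than any of the corresponding error bounds. ◁

**Proof of Theorem 5.1:** Consider (5.1) with (5.2), $\theta=\vartheta$ and $d=0$ on a period $[j,j+1]$. During the first two pulses $x_1$ is constant. The first pulse maps $x_2$ to $e^{-5}x_2-4(1-e^{-5})\vartheta_ax_1$, and the second adds $4\vartheta_bx_1$. Here $\vartheta_a,\vartheta_b$ are weighted means of $\vartheta$ on $[j,j+2\alpha]$, so $|\vartheta_a-\vartheta_b|\le16\alpha$. The third pulse maps $(x_1,x_2)$ to $(x_2,-x_1)$. Hence

$$|x_1(j+1)|\le(64\alpha+4e^{-5})|x_1(j)|+e^{-5}|x_2(j)|,\qquad|x_2(j+1)|=|x_1(j)|.$$

Since $64\alpha+6e^{-5}<1/2$, the norm $\max(|x_1|,|x_2|/2)$ is at least halved in every period. The closed loop is linear with uniformly bounded coefficients. So (H1) and (H3) hold with $\sigma=\ln2$ and absolute constants $\Lambda,\Gamma$. Theorem 4.2 with $\bar\sigma=\sigma/2$ gives the upper bound in (5.4).

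For the lower bounds, let $\mathbf s=(s_j)_{j\in\mathbb Z}$ be a sequence of signs with $s_j=1$ for $j<0$. Let $\chi$ equal $s_j/2$ on the unit interval centered at $j+3\alpha/2$. Let $A_a$ denote averaging over a centered interval of length $a$. These operators commute, they do not increase the supremum norm, and $A_a\phi$ is Lipschitz with constant $2\|\phi\|/a$. If $\omega_N<+\infty$, the function

$$\phi_N:=A_{16/\omega_1}\cdots A_{16/\omega_N}\chi$$

therefore satisfies

$$\|\phi_N^{(k)}\|\le\frac12\prod_{i=1}^k\frac{\omega_i}8,\qquad0\le k\le N,\tag{6.11}$$

where the derivative of order $N$ is understood almost everywhere.

If $S_N\le1/32$, the averaging lengths in $A_{1/4}\phi_N$ add up to at most $3/4$. In that case

$$A_{1/4}\phi_N=s_j/2\quad\text{on }[j+\alpha,j+2\alpha].\tag{6.12}$$

These are the only intervals on which the parameter enters (5.1).

(a) If finitely many $\omega_k$ are finite, let $\phi=\phi_N$, where $N$ is the last finite index. Otherwise let $\phi=\lim\phi_N$. This limit is uniform, because $\|\phi_{N+1}-\phi_N\|\le\omega_1/\omega_{N+1}$ and $S_\infty<+\infty$. It retains the bounds (6.11), by the Arzelà–Ascoli theorem. In both cases $\theta_{\mathbf s}:=A_{1/4}\phi$ belongs to $\mathcal P(\omega)$ and equals $s_j/2$ on $[j+\alpha,j+2\alpha]$.

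Fix a causal controller. With $\theta=\theta_{\mathbf s}$, the solution on $[0,j+\alpha]$ depends only on $s_0,\dots,s_{j-1}$, and

$$x_1(j+1)=x_2(j+\alpha)+2s_jx_1(j).\tag{6.13}$$

Choose $s_j$ recursively so that the two terms on the right do not have opposite signs. Then $|x_1(j+1)|\ge2|x_1(j)|$, which proves (a).

(b) If $N(1/32)=+\infty$, the lower bound follows from (a). Otherwise let $N=N(1/32)-1$.

Suppose first that $N\ge1$. Then $S_N<1/32$ and $\Omega:=\omega_N$ is finite. Let $\mathcal K$ be convolution with $\Omega\Phi(\Omega t)$, where

$$\Phi(t)=\frac3{8\pi}\Big(\frac{\sin(t/4)}{t/4}\Big)^4$$

is Jackson's kernel. It has exponential type $1$, integral $1$, and $\int|t|\Phi(t)\,dt\le12/\pi<4$. The operator $\mathcal D=\mathrm{Id}-\mathcal K$ commutes with differentiation and satisfies

$$\|\mathcal D\phi\|\le2\|\phi\|,\qquad\|\mathcal D\phi\|\le(4/\Omega)\|\dot\phi\|.$$

Put $\psi=\phi_N-\mathcal D^N\phi_N$. For $0\le k\le N$, (6.11) gives

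$$\|(\psi-\phi_N)^{(k)}\|\le2^k(4/\Omega)^{N-k}\|\phi_N^{(N)}\|\le2^{k-N-1}(\omega_k/4)^k,$$

where the last factor is read as $1$ for $k=0$. Hence $\|\psi-\phi_N\|\le2^{-N-1}$, $\|\psi\|\le1$, and $\|\psi^{(k)}\|\le\omega_k^k$ for $1\le k\le N$.

Expanding $\mathcal D^N$ shows that $\psi$ is the image under $\mathcal K$ of a bounded function, so it has exponential type at most $\Omega$. Bernstein's inequality gives $\|\psi^{(k)}\|\le\Omega^k\le\omega_k^k$ for $k>N$. Therefore $\theta_{\mathbf s}:=A_{1/4}\psi$ belongs to $\mathcal P(\omega)$, and by (6.12),

$$|\theta_{\mathbf s}-s_j/2|\le2^{-N-1}\quad\text{on }[j+\alpha,j+2\alpha].$$

If $N=0$, this last estimate holds with $\theta_{\mathbf s}\equiv0$.

Now take $\theta=\theta_{\mathbf s}$ and $x(0)=(1,0)'$, and define the disturbance period by period by

$$d_1=0,\qquad d_2(t)=4p_1(t)\big(s_j/2-\theta_{\mathbf s}(t)\big)x_1(j),\qquad j\le t<j+1.$$

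Since $x_1(t)=x_1(j)$ on $[j,j+2\alpha]$, we have $|d(t)|\le800\cdot2^{-N}|x(t)|$. Moreover, the state obeys the disturbance-free equations with $\theta$ replaced by $s_j/2$ in period $j$.

Hence the solution on $[0,j+\alpha]$ again depends only on $s_0,\dots,s_{j-1}$, and (6.13) holds. Choosing the signs as in (a) makes $x$ unbounded. If the controller guarantees (5.3), then

$$\sup_{[0,t]}|x|\le B(x(0),\theta_{\mathbf s})+800\,\gamma\,2^{-N}\sup_{[0,t]}|x|\quad\text{for all }t\ge0.$$

This is compatible with unboundedness only if $\gamma\ge2^N/800=2^{N(1/32)}/1600$. ◁

## 7. Concluding Remarks

For linearly parameterized plants with measured state, the bound of $l$ updates in [10] does not depend on the parameters being constant. With exact data it holds for all time when Carleman's series diverges. With small errors it holds on windows whose length is a plant-dependent fraction of that series, and this suffices for robust semiglobal stabilization. Theorem 5.1 shows that no essentially weaker condition on the derivative bounds can serve all plants.

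The lower bound concerns one plant. Plants with additional structure may tolerate much rougher uncertainty [3,12,13,16].

The results establish what is possible, and they do not give a practical tuning rule. Scheme A requires an exact fit in an infinite-dimensional set, and the constants and model banks of Scheme B can be very large. Three questions remain open:

(i) the optimal dependence of $T^*$ on $l$ and on the nominal bounds;

(ii) an efficient numerical realization of the identifier;

(iii) the extension to partial state measurement, and to distributed plants such as those in [9].
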